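# A SHORT PROOF THAT REGULARITY AND FIRST-ORDER CONVEXITY AGREE UNDER MFKQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walther and Griewank [*SIAM J. Optim.*, 29 (2019), pp. 1473–1501] showed that a function in abs-normal form has a locally convex abs-linearization at every point of subdifferential regularity, and that the converse holds under the Mangasarian–Fromovitz kink qualification (MFKQ). We give a short proof of both statements, working directly from the definitions with continuously differentiable data and an arbitrary set of active kinks. The proof uses neither Clarke subdifferentials nor conical gradients. We also show that under the stronger linear independence kink qualification (LIKQ) both properties are equivalent to one explicit inequality per active kink. For rational data these inequalities can be checked in polynomial time. Consequently, the co-NP-completeness of this convexity test, asserted in the same paper, can hold only if P = NP.

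**Key words.** subdifferential regularity, first-order convexity, abs-normal form, kink qualification, essentially active selection function

**AMS subject classifications.** 49J52, 90C56

## 1. Introduction and motivation

A function built from smooth operations and absolute values has a natural piecewise linear model at each point. This *abs-linearization* [3] is computable from the evaluation program. It is therefore useful to know which properties of the function can be read off from the model.

The main result of Walther and Griewank [8, Thm. 3.11] answers this question for subdifferential regularity (REG) in the sense of [5]. Regularity implies local convexity of the model, which they call first-order convexity (FOC), and under MFKQ the two properties are equivalent. Their proof compares five sets: the regular, Mordukhovich, and Clarke subdifferentials and the sets of limiting and conical gradients. It rests on [8, Props. 3.8 and 3.9], and the second of these imports two results on conical gradients from [3].

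Here we prove the same theorem without this chain of comparisons. We work with finitely many vectors $g_\sigma$, the gradients of those smooth branches that agree with the function on open sets arbitrarily close to the reference point. Regularity says exactly that each $g_\sigma$ is a linear minorant of the directional derivative $h$. In that case $h$ is the maximum of these minorants and hence convex. Conversely, MFKQ makes $h$ agree with each $g_\sigma$ on an open cone, and a convex function lies above its linear pieces. Figure 1 shows the plan.

$$
\text{REG}\quad\Longleftrightarrow\quad g_\sigma^\top v\le h(v)\ \text{ for all essential }\sigma\text{ and all }v
\quad\underset{\substack{\Longleftarrow\\ \text{(MFKQ)}}}{\Longrightarrow}\quad \text{FOC}
$$

FIG. 1. *Structure of the proof.*

Several ingredients are known. Essentially active branches and the covering argument in section 3 are due to Scholtes [6, sect. 4.1]. Our Lemma 3.1 could also be deduced from his description of the Clarke subdifferential [6, Prop. 4.3.1]. Convexity of the directional derivative of a regular Lipschitz function is classical [1, 5]. The idea of using MFKQ to obtain a cone with interior points appears in [8, Prop. 3.9]. Our contribution to this theorem is the direct argument, which invokes none of these results.

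The paper [8] also asserts that testing FOC is co-NP-complete under LIKQ [8, Thm. 5.4]. We do not reprove this assertion, because it is false unless P = NP: the decision problem in question has a polynomial-time algorithm. We have not found this observation in the literature. Related work includes the convexity criteria for ReLU networks of Gagneux et al. [2] and the proof by Tian and So [7] that testing first-order minimality is co-NP-complete in the absence of kink qualifications.

Section 2 fixes the notation and recalls the kink qualifications. Section 3 contains the proof of the main theorem. The convexity test is derived in section 4, which is not needed for that proof. Section 5 gives a summary and an outlook.

## 2. Abs-normal functions and kink qualifications

**The abs-normal form.** We consider a function $\varphi$ on an open subset of $\mathbb R^n$, $n\ge1$, given by

$$
z=F(x,|z|)\in\mathbb R^s,\qquad \varphi(x)=f(x,|z|). \tag{1}
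$$

The component $F_i$ depends only on $x$ and $|z_1|,\dots,|z_{i-1}|$, so (1) determines the *switching variables* $z_i(x)$ one after another. We translate the reference point to $x=0$ and put $\mathring z=z(0)$. The functions $F$ and $f$ are assumed to be $C^1$ near $(0,|\mathring z|)$. This covers the classes $C^d_{\rm abs}$ of [8] for all $d\ge1$.

Let $Z,L$ be the partial Jacobians of $F$ at $(0,|\mathring z|)$ with respect to its first and second arguments. Let $a,b$ be the corresponding partial gradients of $f$. The matrix $L$ is strictly lower triangular. We write $\mathring\sigma=\operatorname{sgn}(\mathring z)$, and $\alpha=\{i:\mathring z_i=0\}$ is the set of *active* indices. Absolute values of vectors and inequalities between them are understood componentwise.

**Regularity and first-order convexity.** Applying the chain rule to the rows of (1) in order shows that $\varphi$ is Lipschitz and directionally differentiable near $0$. Its subderivatives therefore equal its directional derivatives $\varphi'(x;v)$, and the regular and Mordukhovich subdifferentials are

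$$
\begin{aligned}
\widehat\partial\varphi(x)&=\{g:\ g^\top v\le\varphi'(x;v)\ \text{for all }v\in\mathbb R^n\},\\
\partial\varphi(0)&=\{\lim g_k:\ g_k\in\widehat\partial\varphi(x_k),\ x_k\to0\}.
\end{aligned}
$$

Constant sequences give $\widehat\partial\varphi(0)\subset\partial\varphi(0)$.

The abs-linearization is obtained by linearizing $F$ and $f$ while keeping the absolute values. Up to an additive constant it is defined by

$$
\zeta=Zv+L\eta,\qquad \Delta\varphi(0;v)=a^\top v+b^\top\eta,\qquad \eta=|\mathring z+\zeta|-|\mathring z|.
$$

DEFINITION 2.1 (REG and FOC). *The function $\varphi$ is* regular *at $0$ if $\partial\varphi(0)=\widehat\partial\varphi(0)$. It is* first-order convex *at $0$ if $\Delta\varphi(0;\cdot)$ is convex on some ball about the origin.*

Put $h=\varphi'(0;\cdot)$. The chain rule gives

$$
\zeta=Zv+L\eta,\qquad h(v)=a^\top v+b^\top\eta,\qquad
\eta_i=\begin{cases}|\zeta_i|,&i\in\alpha,\\ \mathring\sigma_i\zeta_i,&i\notin\alpha.\end{cases}\tag{2}
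$$

For small $v$ the vector $\zeta$ is small, and then the two formulas for $\eta$ agree. Thus $\Delta\varphi(0;\cdot)=h$ near the origin. Since $h$ is positively homogeneous,

$$
\text{FOC holds at }0\quad\Longleftrightarrow\quad h\text{ is convex on }\mathbb R^n. \tag{3}
$$

**Kink qualifications.** A *branch* is a vector $\sigma\in\{-1,1\}^s$ with $\sigma_i=\mathring\sigma_i$ for all $i\notin\alpha$. With $\Sigma=\operatorname{diag}(\sigma)$, the equations

$$
z^\sigma=F(x,\Sigma z^\sigma),\qquad \varphi_\sigma(x)=f(x,\Sigma z^\sigma)
$$

define $C^1$ functions $z^\sigma$ and $\varphi_\sigma$ near $0$. Fix an open ball $U$ about $0$ on which all these functions are defined and $C^1$ and the inactive $z_i$ keep their signs. Then

$$
S_\sigma\equiv\{x\in U:\Sigma z(x)\ge0\}=\{x\in U:\Sigma z^\sigma(x)\ge0\},\qquad \varphi=\varphi_\sigma\ \text{ on }S_\sigma. \tag{4}
$$

Indeed, at a point of either set, induction on $i$ gives $z_i=z_i^\sigma$ and $|z_i|=\sigma_iz_i^\sigma$. The sets $S_\sigma$ are closed in $U$, cover $U$, and all contain $0$. We write

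$$
g_\sigma=\nabla\varphi_\sigma(0),\qquad J_\sigma=\big(\sigma_i\nabla z_i^\sigma(0)^\top\big)_{i\in\alpha}\in\mathbb R^{|\alpha|\times n}.
$$

Finally, let $\mathring\Sigma=\operatorname{diag}(\mathring\sigma)$, and let $\check Z$ consist of the rows of $(I-L\mathring\Sigma)^{-1}Z$ with indices in $\alpha$.

DEFINITION 2.2 (MFKQ and LIKQ [8, Def. 2.12]). *MFKQ holds at $0$ if, for every branch $\sigma$, either $J_\sigma w>0$ for some $w$, or $u=0$ is the only solution of $J_\sigma u\ge0$. LIKQ holds at $0$ if $\check Z$ has full row rank.*

## 3. Regularity and convexity conditions

**Essential branches.** Let $C_\sigma\subset S_\sigma$ be the closure in $U$ of the interior of $S_\sigma$. We call $\sigma$ *essential* if $0\in C_\sigma$, and we denote the set of essential branches by $E$.

The boundaries of the finitely many closed sets $S_\sigma$ are nowhere dense, so the union of their interiors is dense in $U$. Hence the $C_\sigma$ cover $U$, and those with $\sigma\in E$ cover an open neighborhood $V$ of $0$.

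Given $x\in V$ and $v\in\mathbb R^n$, one of the sets $C_\sigma$ with $\sigma\in E$ contains $x+t_kv$ for a sequence $t_k\downarrow0$. Being closed, it also contains $x$. Since $\varphi=\varphi_\sigma$ on this set,

$$
\varphi'(x;v)\in\{\nabla\varphi_\sigma(x)^\top v:\ \sigma\in E\}\qquad\text{for all }x\in V,\ v\in\mathbb R^n. \tag{5}
$$

LEMMA 3.1 (regularity and essential gradients). *The function $\varphi$ is regular at $0$ if and only if*

$$
g_\sigma^\top v\le h(v)\qquad\text{for all }\sigma\in E,\ v\in\mathbb R^n. \tag{6}
$$

*Proof.* At every interior point $x$ of $S_\sigma$ we have $\nabla\varphi_\sigma(x)\in\widehat\partial\varphi(x)$. For $\sigma\in E$ such points tend to $0$, so $g_\sigma\in\partial\varphi(0)$. In particular, $\partial\varphi(0)\neq\emptyset$. If $\varphi$ is regular, then $g_\sigma\in\widehat\partial\varphi(0)$, which is (6).

Conversely, assume (6), and let $g_k\in\widehat\partial\varphi(x_k)$ with $x_k\to0$ and $g_k\to g$. For every $v$ and all large $k$, (5) gives

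$$
g_k^\top v\le\varphi'(x_k;v)\le\max_{\sigma\in E}\nabla\varphi_\sigma(x_k)^\top v .
$$

In the limit, $g^\top v\le\max_{\sigma\in E}g_\sigma^\top v\le h(v)$. Hence $g\in\widehat\partial\varphi(0)$. ∎

**The main theorem.** We can now prove [8, Thm. 3.11].

THEOREM 3.2 (REG and FOC). *Let $\varphi$ be given by (1) with $C^1$ data. If $\varphi$ is regular at $0$, then it is first-order convex at $0$. If MFKQ holds at $0$, the converse is true as well.*

*Proof.* Let $\varphi$ be regular. Then (5) at $x=0$ and (6) show that $h(v)=\max_{\sigma\in E}g_\sigma^\top v$. Thus $h$ is convex, and FOC follows from (3).

Now assume MFKQ and let $h$ be convex. We verify (6) for a fixed $\sigma\in E$. Choose $x_k\in S_\sigma\setminus\{0\}$ with $x_k\to0$ and $x_k/\|x_k\|\to u$. For $i\in\alpha$ we have $\sigma_iz_i^\sigma(x_k)\ge0$ and $z_i^\sigma(0)=0$, so $J_\sigma u\ge0$. Since $u\ne0$, MFKQ implies that the open cone

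$$
K=\{w:J_\sigma w>0\}
$$

is nonempty. If $w\in K$, then $tw$ satisfies all the inequalities $\sigma_iz_i^\sigma>0$ for small $t>0$: the active ones because $J_\sigma w>0$, and the inactive ones by continuity. By (4), $\varphi(tw)=\varphi_\sigma(tw)$, and therefore $h(w)=g_\sigma^\top w$ on $K$.

Take $w\in K$, any $v\in\mathbb R^n$, and $\varepsilon>0$ with $w+\varepsilon v\in K$. As $h$ is convex and positively homogeneous, it is subadditive, so

$$
\varepsilon\,g_\sigma^\top v=h(w+\varepsilon v)-h(w)\le\varepsilon\,h(v).
$$

This is (6), and Lemma 3.1 yields regularity. ∎

The proof needs the alternative in MFKQ only for essential branches. The following example from [8] shows that it cannot be dropped altogether.

*Example* 3.3 (half pipe). Let $\varphi(x)=\max(x_2^2-\max(x_1,0),0)$, with $z_1=x_1$ and $z_2=x_2^2-\frac12(x_1+|z_1|)$. Since $0\le\varphi(x)\le x_2^2$, we have $h\equiv0$, so FOC holds. The branch $\sigma=(1,1)$ is essential, because $S_\sigma=\{x\in U:0\le x_1\le x_2^2\}$. Its gradient $g_\sigma=(-1,0)^\top$ violates (6), so $\varphi$ is not regular at $0$. Here $J_\sigma w=(w_1,-w_1)^\top$, and the cone $K$ is empty.

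## 4. Complexity of the convexity test

**The decision problem.** Let $b\in\mathbb R^m$, and let $L\in\mathbb R^{m\times m}$ be strictly lower triangular. The problem (CONV) of [8, Def. 5.1] asks whether

$$
b^\top(\Sigma-L)^{-1}\Sigma\ge0\qquad\text{for all }\Sigma=\operatorname{diag}(\sigma),\ \sigma\in\{-1,1\}^m. \tag{CONV}
$$

Define $H:\mathbb R^m\to\mathbb R$ by

$$
H(c)=b^\top|y|,\qquad\text{where}\quad y=c+L|y|. \tag{7}
$$

In the next theorem, the equivalence of (i) and (iii) is the criterion of [8, Thm. 3.13] for the case that all kinks are active. Condition (ii) is the new part. We write $e_j$ for the $j$th unit vector.

THEOREM 4.1 (midpoint test). *The following are equivalent:*

(i) *$H$ is convex;*

(ii) *$H(-Le_j)\le b_j$ for $j=1,\dots,m$;*

(iii) *the pair $(b,L)$ satisfies* (CONV).

*Proof.* For a sign vector $\sigma$ put $\mu^\top=b^\top(\Sigma-L)^{-1}$ and $\lambda=\Sigma\mu$. Then (iii) says that $\lambda\ge0$ for every $\sigma$. From $b=\lambda-L^\top\mu$ and $c=y-L|y|$ we obtain

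$$
H(c)-\mu^\top c=\lambda^\top|y|-\mu^\top y=\sum_{i=1}^m\lambda_i\,(|y_i|-\sigma_iy_i). \tag{8}
$$

(i) ⇒ (ii). The arguments $c=\pm e_j-Le_j$ give $y=\pm e_j$ in (7). So $H$ has the value $b_j$ at both points, and their midpoint is $-Le_j$.

(ii) ⇒ (iii). Fix $\sigma$. We prove $\lambda_j\ge0$ by downward induction on $j$, so assume $\lambda_i\ge0$ for all $i>j$. For $c=-Le_j$, strict triangularity gives $y_1=\dots=y_j=0$. The right-hand side of (8) is then nonnegative, whence

$$
-\mu^\top Le_j\le H(-Le_j)\le b_j.
$$

Therefore $\lambda_j=b_j+\mu^\top Le_j\ge0$.

(iii) ⇒ (i). By (8), $H(c)\ge\mu^\top c$ for every $\sigma$, with equality when $\Sigma y=|y|$. So $H$ is a maximum of linear functions. ∎

COROLLARY 4.2. *For rational $(b,L)$, the problem* (CONV) *is decidable in polynomial time, using $\mathcal O(m^3)$ arithmetic operations. In particular, it is not co-NP-complete unless* P = NP.

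*Proof.* Condition (ii) requires $m$ forward substitutions in (7), each with $\mathcal O(m^2)$ operations. Let $q$ be a common denominator of the entries of $L$, and let $\kappa$ bound their absolute values. For $c=-Le_j$, induction on $i$ shows that $q^iy_i$ is an integer and that $1+\sum_{k\le i}|y_k|\le(1+\kappa)^i$. Hence all numbers that occur have polynomial length. ∎

The error in the reduction of [8, Thm. 5.4] can be located. Each clause contributes a component $1+\sigma_{i1}+\sigma_{i2}+\sigma_{i3}$ to the vector in (CONV). Since (CONV) quantifies over all signs, this component takes the value $-2$. The constructed instance is thus negative even when the given formula is a tautology.

**Testing regularity under LIKQ.** We return to $\varphi$ and eliminate the inactive switching variables, as is done in [4, 8]. Let $P\in\mathbb R^{|\alpha|\times s}$ select the active components, and set $M=(I-L\mathring\Sigma)^{-1}$. Then $\check Z=PMZ$, and we define

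$$
\check L=PMLP^\top,\qquad \check b^\top=b^\top(I+\mathring\Sigma ML)P^\top.
$$

The matrix $\check L$ is strictly lower triangular. Let $\check H$ be the function (7) for the pair $(\check b,\check L)$.

COROLLARY 4.3. *Suppose that LIKQ holds at $0$. Then REG and FOC at $0$ are both equivalent to*

$$
\check H(-\check Le_j)\le\check b_j\qquad\text{for }j=1,\dots,|\alpha|.
$$

*Given $\mathring\sigma$ and rational $L$ and $b$, this can be decided in polynomial time.*

*Proof.* In (2) we have $\eta=\mathring\Sigma\zeta+P^\top|y|$ with $y=P\zeta$. Hence $\zeta=M(Zv+LP^\top|y|)$, which gives

$$
y=\check Zv+\check L|y|,\qquad h(v)=(a^\top+b^\top\mathring\Sigma MZ)v+\check H(\check Zv).
$$

Since $\check Z$ has a linear right inverse, $h$ is convex if and only if $\check H$ is.

The same elimination, applied to $\nabla z^\sigma(0)=Z+L\Sigma\nabla z^\sigma(0)$, gives $(P\Sigma P^\top-\check L)J_\sigma=\check Z$. The matrix in parentheses is invertible, so every $J_\sigma$ is surjective and MFKQ holds. The equivalences now follow from (3) and Theorems 3.2 and 4.1. The pair $(\check b,\check L)$ is computable in polynomial time by rational linear algebra, and Corollary 4.2 applies. ∎

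*Example* 4.4 (gradient cube). For $\varphi(x)=|x_2-|x_1||+\varepsilon|x_1|$ both kinks are active at $0$, with $Z=I$, $L=-e_2e_1^\top$, and $b=(\varepsilon,1)^\top$. The two tests read $H(e_2)=1\le\varepsilon$ and $H(0)=0\le1$. So $\varphi$ is regular at $0$ exactly when $\varepsilon\ge1$, in agreement with [8, Ex. 3.6].

## 5. Summary and outlook

Regularity of an abs-normal function means that its essential gradients are linear minorants of its directional derivative. This implies first-order convexity, and the converse follows as soon as each essential branch has a strictly feasible direction, which MFKQ guarantees. Under LIKQ both properties reduce to one midpoint inequality per active kink, and for rational data they can be tested in polynomial time. That test uses the surjectivity of $\check Z$, and we make no claim about the complexity of testing regularity when only MFKQ is assumed.
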